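\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large Eigenvectors of Kernel Graphs Lie on Single Density Clusters\\ and Recover the Cluster Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $n$ points from an arbitrary continuous density $f$ on a compact manifold and form the Gaussian kernel matrix with a small bandwidth. We prove that, with high probability, \emph{every} eigenvector whose eigenvalue $\lambda$ is bounded away from zero lies on a \emph{single} connected component of $\{f\ge\lambda-o(1)\}$, up to entries smaller than any power of $n$. The supports of the eigenvectors, ordered by eigenvalue, generate a hierarchy that converges to the density cluster tree in merge distortion. No separation, eigengap or metastability is assumed. After an explicit monotone calibration of the eigenvalues, the same holds for a family of graph operators that includes the regularized Laplacian. We locate the amount of regularization needed up to logarithms, and one member of the family attains the minimax rate over H\"older classes up to logarithms. The single-cluster property is false for the population operator. It comes from the randomness of the sample, through a Wegner estimate that holds in the bulk of the spectrum.
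\end{abstract}

\section{Introduction}

A density $f$ organizes its domain into nested clusters, namely the connected components of the sets $L_\lambda=\{f\ge\lambda\}$. They form the \emph{density cluster tree} $T_f$ \cite{Har81,CD10,EBW15}. Spectral methods look for clusters elsewhere, in the eigenvectors of a matrix of affinities between sample points. The first notion is topological and the second is variational, and they are usually analyzed as two different targets.

Hashemian \cite{Has26} asked when a spectral hierarchy agrees with $T_f$ after a monotone change of heights, and called this \emph{meeting}. The answer proposed there uses single linkage on diffusion distance, under a condition that includes small one-step leakage from every cluster. That route has two obstructions. On a connected manifold the diffusion distance of a Gaussian kernel is continuous, so population single linkage joins all points at height zero. Also, the leakage from a regular boundary point of $L_\lambda$ tends to $1/2$ as the bandwidth shrinks. We take the question from \cite{Has26} and use none of its results.

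We show that meeting needs no condition on the clusters if the height of the spectral hierarchy is the \emph{eigenvalue}. Let $W$ be the Gaussian kernel matrix, scaled so that its row sums estimate $f$. At height $\lambda$, link two sample points if some eigenvector with eigenvalue at least $\lambda$ is non-negligible at both. Let $\hat m(i,j)$ be the greatest height at which $i$ and $j$ are connected, and let $m_f$ be the merge height of $T_f$. Then for every continuous $f$,
\[
\max_{i,j}\,\big|\hat m(i,j)-m_f(X_i,X_j)\big|\longrightarrow 0\qquad\text{in probability}.
\]
Once the eigendecomposition is known, this procedure does not look at the points or the graph again.

For this to be true, not even one eigenvector may be shared by two clusters at its own level. The population operator does not have this property. If a reflection preserves $f$ and exchanges two highest modes, then the top eigenfunction is simple, hence symmetric, at every bandwidth. Standard consistency proofs compare the sample operator with the population operator, so they cannot give the result. We have to show that sampling noise destroys all such resonances simultaneously.

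The closest statistical work is that of Shi, Belkin and Yu \cite{SBY09}. They observed that leading eigenvectors of $W$ tend to belong to single components of a mixture, and they built an algorithm on thresholded eigenvectors. Their justification assumes that the overlap between components is small compared with an eigengap. Normalized Laplacian embeddings are analyzed under related separation assumptions in \cite{SWY15,GHH21}. In \cite{PP11,Hof19}, spectral clustering recovers the components of one level set, after the points of low estimated density have been removed. Non-spectral estimators of the whole tree and their rates are studied in \cite{CD10,BNRSW13,WLR19}.

Our tools come from the theory of Schr\"odinger operators. The degree acts as a potential for the adjacency matrix \cite{BDLW09}, and Agmon's method \cite{Agm82}, available for matrices and graphs in \cite{FMT21,Ste22}, confines an eigenvector to the \emph{union} of the wells. Filoche, Mayboroda and Tao \cite{FMT21} note that confinement to one well also requires the absence of resonances, for which they give numerical evidence. The fragility of tunnelling is a classical phenomenon \cite{JMS81,Sim85}, and for random operators resonances are excluded by Wegner estimates \cite{Weg81}. Here the only randomness is in the positions of the points, and the matrix is not monotone in them. The random displacement model has the same difficulty, and it is treated near the spectral edge in \cite{KLNS12}. Like Erd\H{o}s and Hasler \cite{EH12}, we replace monotonicity by a lower bound on a gradient. Proving that bound at all positive levels is the main step of the paper.

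There are three results. Theorem~\ref{thm:one} places each eigenvector on one cluster. Theorem~\ref{thm:meeting} is the meeting theorem with an explicit error, and Corollary~\ref{cor:rates} turns it into rates, including a nearly minimax one. Both theorems hold for a two-parameter family of operators that contains $W$ and the regularized random walk $(D+\tau I)^{-1}W$. Theorem~\ref{thm:threshold} shows that the condition on these parameters is sharp up to logarithms. At bandwidth $\sigma$, the hierarchy of the regularized walk converges to $T_f$ if $\tau\gg\sigma^2\log^4 n$, and it does not if $\tau\ll\sigma^2$.

Section~\ref{sec:prelims} defines the operators and the hierarchy. Section~\ref{sec:interface} lists the elementary properties of the sample that we use. Section~\ref{sec:bounds} confines eigenvectors to level sets and shows that neighboring points share an eigenvector. Section~\ref{sec:res} excludes resonances. Section~\ref{sec:meeting} proves the main theorems, and Section~\ref{sec:discussion} records what remains open.

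\section{Preliminaries and notation}\label{sec:prelims}

Let $M\subset\R^N$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$. It has volume $\mu$, geodesic distance $\rho$ and closed balls $B(x,t)$, and $c\rho(x,y)\le|x-y|\le\rho(x,y)$. The points $X_1,\dots,X_n$ are i.i.d.\ with a continuous density $f\ge0$ with respect to $\mu$. Since $f$ may vanish, this includes compactly supported continuous densities on $\R^d$, placed on a flat piece of a closed manifold. We write $\rho_{ij}=\rho(X_i,X_j)$ and $\omega(r)=\sup\{|f(x)-f(y)|:\rho(x,y)\le r\}$. Subdividing geodesics gives, for integers $k\ge1$,
\begin{equation}\label{eq:modulus}
\omega(kr)\le k\,\omega(r),\qquad |f(x)-f(y)|\le\big(1+\rho(x,y)/r\big)\,\omega(r).
\end{equation}
For vectors, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean.

\subsection{Graph operators and calibration}

For a bandwidth $\sigma>0$ put
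\[
K(x,y)=(\pi\sigma^2)^{-d/2}e^{-|x-y|^2/\sigma^2},\qquad
W_{ij}=\frac1nK(X_i,X_j),\qquad
\hat f(x)=\frac1n\sum_jK(x,X_j).
\]
The degrees are $D_i=\hat f(X_i)$. We write $D=\diag(D_i)$, and $\Delta=D-W$ is the graph Laplacian. For $\kappa>0$ and $\theta\ge0$ we study
\[
Q=G^{-1}(D-\kappa\Delta),\qquad G=I+\theta D .
\]
For $\kappa=1$ and $\theta=0$ this is $W$. For $\kappa=1$ and $\theta=1/\tau$ it is $\tau(D+\tau I)^{-1}W$, the operator of regularized spectral clustering \cite{CCT12,QR13}. For $\theta=0$ and $\kappa<1$ it is the matrix $(1-\kappa)D+\kappa W$ of \cite{Nik17}, which is half the signless Laplacian when $\kappa=1/2$. For $\theta=0$ and $\kappa>1$ it is a negative multiple of $D-\frac{\kappa}{\kappa-1}W$, a matrix of Bethe Hessian type \cite{SKZ14}.

The matrix $Q$ is self-adjoint for the norm $\|u\|_G^2=\sum_iG_iu_i^2$, where $G_i=1+\theta D_i$. Its off-diagonal entries are positive. The calibration is the increasing function
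\[
g(\lambda)=\frac{\lambda}{1+\theta\lambda}.
\]
Since $\Delta$ is positive semidefinite, all eigenvalues of $Q$ are at most $g(\max_iD_i)$.

\begin{definition}[Level]
An eigenvector of $Q$ has \emph{level} $\lambda\ge0$ if its eigenvalue is $g(\lambda)$. Eigenvectors are always scaled so that $\|u\|_\infty=1$.
\end{definition}

When $\theta=0$ the level is the eigenvalue. In general, $u$ has level $\lambda$ exactly when $H_\lambda u=0$, where
\begin{equation}\label{eq:H}
H_\lambda=D-a(\lambda)\Delta-\lambda I=(1+\theta\lambda)\,G\,\big(Q-g(\lambda)I\big),\qquad a(\lambda)=\kappa(1+\theta\lambda).
\end{equation}

\subsection{The two hierarchies}

The density merge height $m_f(x,y)$ is the supremum of the $\lambda\ge0$ for which one component of $L_\lambda=\{f\ge\lambda\}$ contains both $x$ and $y$. In particular $m_f(x,x)=f(x)$.

\begin{definition}[Spectral hierarchy]
Let $u_1,\dots,u_n$ be any $G$-orthogonal eigenbasis of $Q$. For each $u_\ell$ with nonnegative eigenvalue, let $\lambda_\ell$ be its level and let $S_\ell=\{i:|u_\ell(i)|\ge n^{-4}\}$ be its \emph{support}. The spectral clusters at height $\lambda$ are the connected components of the hypergraph formed by the sets $S_\ell$ with $\lambda_\ell\ge\lambda$, on the indices that these sets cover. The merge height $\hat m(i,j)$ is the largest $\lambda$ at which one spectral cluster contains $i$ and $j$, and it is $0$ if there is none.
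\end{definition}

Equivalently, we run single linkage on the similarity $\max\{\lambda_\ell:i,j\in S_\ell\}$. The \emph{merge distortion} \cite{EBW15} is $d_{\mathrm{MD}}(\hat m,m_f)=\max_{i,j}|\hat m(i,j)-m_f(X_i,X_j)|$.

\subsection{Parameters and conventions}

Fix $\eta\in(0,1/d)$, a lowest level $\lambda_0\in(0,\|f\|_\infty)$, and a probability exponent $A>0$. The parameters $\sigma,\kappa,\theta$ may depend on $n$. So may a length $r$, which is used only in the analysis. Set
\begin{equation}\label{eq:epsn}
\eps_n=\omega(r)+r+\kappa(1+\theta)\frac{\sigma^2\log^4n}{r^2}+\sqrt{\frac{\log n}{n\sigma^d}} .
\end{equation}
Except in Theorem~\ref{thm:threshold}, our standing assumption is
\begin{equation}\label{eq:regime}
\sigma\ge n^{-1/d+\eta},\qquad \kappa\ge\sigma,\qquad r\ge\sigma\log^2n,\qquad \eps_n\to0 .
\end{equation}
A suitable $r$ exists whenever $\sigma\log^2n\to0$ and $\kappa(1+\theta)\sigma^2\log^4n\to0$.

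All statements are for $n$ large. Constants $C,c>0$ depend only on $M,\eta,\lambda_0,A$ and an upper bound for $\|f\|_\infty$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. From \eqref{eq:regime} we have $\sigma^{-d}\le n$, $\kappa(1+\theta)\le n^2$, $1+\theta\le n^3$, and
\begin{equation}\label{eq:tail}
K(x,y)\le n\,e^{-c\log^4n}\qquad\text{if }\rho(x,y)\ge r/2 .
\end{equation}
On the interval $\Lambda=[\lambda_0/4,\|f\|_\infty+1]$ we have $a(\lambda)\asymp\kappa(1+\theta)$ and $g'(\lambda)\asymp(1+\theta)^{-2}$. Finally we put
\[
\beta=\frac{\log^2n}{r}\le\frac1\sigma,\qquad r_0=\sigma n^{-3\eta/4},\qquad r_1=\sigma n^{-\eta/2},\qquad \delta=e^{-\frac12\log^2n}.
\]

\section{Sampling interface}\label{sec:interface}

Randomness is used twice. The first use is routine and is collected here.

\begin{definition}[Regular sample]
The sample is \emph{regular} if the following hold.
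\begin{enumerate}[label=(S\arabic*), leftmargin=*, align=left]
\item $\sup_M|\hat f-f|\le C\big(\omega(r)+\sigma+\sqrt{\log n/(n\sigma^d)}\big)$.
\item Each ball of radius $t\ge r_0$ contains at most $Cnt^d$ sample points.
\item Each ball of radius $t\in[r_0,\sigma]$ with center in $L_{\lambda_0/4}$ contains at least $cnt^d$ sample points.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
For suitable constants, the sample is regular with probability at least $1-\frac12n^{-A}$.
\end{lemma}

\begin{proof}
Normal coordinates give $\int K(x,y)\,d\mu(y)=1+O(\sigma)$ and $\int K(x,y)\rho(x,y)\,d\mu(y)=O(\sigma)$. By \eqref{eq:modulus}, the bias of $\hat f$ is $O(\omega(r)+\sigma)$. The variable $K(x,X_j)$ is at most $\sigma^{-d}$ and has variance at most $C\sigma^{-d}$. Both $\hat f$ and its mean are $Cn^2$-Lipschitz, so Bernstein's inequality on an $n^{-4}$-net gives (S1). The counts in (S2) and (S3) are binomial, their means obey the stated bounds, and $nr_0^d\ge n^{d\eta/4}$. Apply Chernoff's inequality to balls with centers in an $(r_0/4)$-net and radii $2^jr_0/4$, $j\ge0$. Every other ball in question lies between two of these of comparable radius.
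\end{proof}

The next inequality is the usual starting point of exponential weight arguments \cite{Agm82,Dav93}. For an index set $S$, let $\Delta^S$ be the Laplacian of the weighted subgraph induced on $S$.

\begin{lemma}[Weighted inequality]\label{lem:weight}
Let the sample be regular, let $\phi:M\to\R$ be $1$-Lipschitz, and write $\phi_i=\phi(X_i)$. There is a constant $C_1$ such that for every $S$ and every $u\in\R^S$,
\[
\ip{e^{2\beta\phi}u}{\Delta^Su}\ge-C_1\beta^2\sigma^2\,\|e^{\beta\phi}u\|^2 .
\]
\end{lemma}

\begin{proof}
Put $w=e^{\beta\phi}u$. By symmetry of $W$ and the bound $w_iw_j\le(w_i^2+w_j^2)/2$, the left side equals
\[
\sum_{i,j\in S}W_{ij}\big(w_i^2-\cosh(\beta(\phi_i-\phi_j))\,w_iw_j\big)
\ge-\sum_{i\in S}w_i^2\sum_jW_{ij}\big(\cosh(\beta\rho_{ij})-1\big).
\]
We have $\cosh(\beta\rho)-1\le\beta^2\rho^2e^{\rho/\sigma}$ and $W_{ij}\le(n\sigma^d)^{-1}e^{-c\rho_{ij}^2/\sigma^2}$. Summing over shells of width $\sigma$ with (S2) bounds the inner sum by $C_1\beta^2\sigma^2$.
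\end{proof}

From now on $\eps=C_0\eps_n$. We choose the constant $C_0\ge1$ so that, for regular samples and all $\lambda\in\Lambda$,
\begin{equation}\label{eq:eps}
\max\Big\{\tfrac1n,\ \ \omega(r),\ \ \sup|\hat f-f|,\ \ \kappa(1+\theta)\beta^2\sigma^2,\ \ C_1a(\lambda)\beta^2\sigma^2\Big\}\le\eps .
\end{equation}
Every level is then at most $\max_iD_i\le\|f\|_\infty+\eps$.

\section{Confinement and overlap}\label{sec:bounds}

This section is deterministic, and the sample is assumed regular.

\subsection{Confinement to a level set}

An eigenvector of level $\lambda$ decays exponentially where $f<\lambda$. This is Agmon's estimate in our setting.

\begin{lemma}[Confinement]\label{lem:agmon}
Let $u$ be an eigenvector of level $\lambda\ge\lambda_0/4$. If $f(X_i)\le\lambda-s\eps$ for a real number $s\ge4$, then
\[
|u_i|\le Cn\,e^{-(s-4)\log^2n}.
\]
\end{lemma}

\begin{proof}
The set $Z=L_{\lambda-3\eps}$ is nonempty. Let $\phi=\rho(\cdot,Z)$ and $w=e^{\beta\phi}u$. Lemma~\ref{lem:weight} and \eqref{eq:eps} give
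\[
0=\ip{e^{2\beta\phi}u}{H_\lambda u}\le\sum_j\big(f(X_j)-\lambda+2\eps\big)w_j^2 .
\]
If $X_j\in Z$, then $|w_j|\le1$ and the coefficient is at most $C$. Otherwise the coefficient is less than $-\eps$. Hence $\sum_{X_j\notin Z}w_j^2\le Cn/\eps\le Cn^2$. By \eqref{eq:modulus}, the hypothesis on $X_i$ gives $(s-3)\eps\le(1+\phi_i/r)\eps$. Thus $\beta\phi_i\ge(s-4)\log^2n$.
\end{proof}

The lemma says nothing about how $u$ is divided among the components of the level set. That is the subject of Section~\ref{sec:res}.

\subsection{Neighbors share an eigenvector}

To connect a cluster we need eigenvectors that are visible at two nearby points. We bound an entry of the semigroup $e^{TQ}$ from below and then ask which eigenvectors can account for it. Those of low level are damped by the semigroup. Those of high level are small at these points by confinement.

\begin{lemma}[Overlap]\label{lem:overlap}
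There is a constant $C_2$ with the following property. If $f(X_i)\ge\lambda_0/2$ and $\rho_{ij}\le\sigma$, where $i=j$ is allowed, then $i,j\in S_\ell$ for some $\ell$ with $\lambda_\ell\ge f(X_i)-C_2\eps$.
\end{lemma}

\begin{proof}
Put $y=f(X_i)$, $\nu_*=g(y-3\eps)$ and $t=c_0(1+\theta)^2\eps^{-1}\log n$. We choose the constant $c_0$ so small that
\begin{equation}\label{eq:time}
c\,\frac{\log n}{\eps}\le Tg'(\lambda)\le\frac{\log n}{10\,\eps}\qquad\text{for all }T\in[2t,3t],\ \lambda\in\Lambda .
\end{equation}
Let $S=\{k:\rho_{ik}\le2r\}$. For $k\in S$ we have $D_k\ge y-3\eps$ and $G_k\asymp1+\theta$. The principal submatrix of $Q$ on $S$ is $Q_S=\mathcal A+\diag(V_k)$, where
\[
\mathcal A=-\kappa G^{-1}\Delta^S,\qquad V_k=g(D_k)-\frac{\kappa}{G_k}\sum_{l\notin S}W_{kl}.
\]
The matrix $\mathcal A$ generates a continuous-time Markov chain $(Y_s)$ on $S$, reversible for the weights $G_k$.

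\emph{Step 1. The chain stays near $X_i$.}
Let $p_s(k)=\Prob_k(Y_s=i)$ and $\phi=\rho(\cdot,X_i)$. By Lemma~\ref{lem:weight} and \eqref{eq:eps},
\[
\frac{d}{ds}\|e^{\beta\phi}p_s\|_G^2=-2\kappa\ip{e^{2\beta\phi}p_s}{\Delta^Sp_s}\le\frac{C\eps}{(1+\theta)^2}\|e^{\beta\phi}p_s\|_G^2 .
\]
So $\|e^{\beta\phi}p_s\|_G^2\le n^CG_i$ for $s\le t$. Reversibility gives $\Prob_i(Y_s=k)\le n^Ce^{-\beta\rho_{ik}}$, which is negligible if $\rho_{ik}>r$.

\emph{Step 2. A lower bound for the semigroup.}
We have $V_k\ge\nu_*-C\kappa$ on $S$. If $\rho_{ik}\le r$, then by \eqref{eq:tail} we have $V_k\ge\nu_*$ up to a negligible error. Since $t$ and $\kappa$ are polynomially bounded, Step 1 gives $\E_i\int_0^tV_{Y_s}\,ds\ge t\nu_*-o(1)$. The Feynman--Kac formula and Jensen's inequality yield
\[
\sum_{k\in S}e^{tQ_S}(i,k)=\E_i\exp\int_0^tV_{Y_s}\,ds\ge\tfrac12e^{t\nu_*}.
\]
By reversibility and Cauchy--Schwarz,
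\[
e^{2tQ_S}(i,i)=\sum_{k\in S}\frac{G_i}{G_k}\,e^{tQ_S}(i,k)^2\ge\frac cn\,e^{2t\nu_*}.
\]
Now let $t_0=\sigma(1+\theta)/\kappa$. Since $\kappa\ge\sigma$, we have $t_0\le t$. The matrix $t_0(Q_S-\nu_*I)+C\sigma I$ has nonnegative entries. For $j\ne i$ its $(i,j)$ entry is $t_0\kappa W_{ij}/G_i\ge c\sigma^{1-d}/n\ge c/n$. The first two terms of the exponential series therefore give $e^{t_0Q_S}(i,j)\ge cn^{-1}e^{t_0\nu_*}$, also when $j=i$. Put $T=2t+t_0$. Since $Q$ has nonnegative off-diagonal entries,
\begin{equation}\label{eq:lower}
e^{TQ}(i,j)\ge e^{TQ_S}(i,j)\ge cn^{-2}e^{T\nu_*}.
\end{equation}

\emph{Step 3. Spectral expansion.}
Let $\nu_\ell$ be the eigenvalue of $u_\ell$. By \eqref{eq:lower},
\[
cn^{-2}\le\sum_\ell e^{T(\nu_\ell-\nu_*)}z_\ell,\qquad z_\ell=\frac{G_j\,|u_\ell(i)u_\ell(j)|}{\|u_\ell\|_G^2}.
\]
Parseval's identity and Cauchy--Schwarz give $\sum_\ell z_\ell\le(G_j/G_i)^{1/2}\le C$. By \eqref{eq:time} we can choose $C_2$ so that the terms with $\nu_\ell<g(y-C_2\eps)$ contribute at most $Cn^{-3}$.

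Suppose $\lambda_\ell=y+s\eps$ with $s>5$. Then $e^{T(\nu_\ell-\nu_*)}\le n^{(s+3)/10}$, and Lemma~\ref{lem:agmon} gives $z_\ell\le Cn^4e^{-(s-4)\log^2n}$. These terms are negligible in total.

For the remaining terms, $y-C_2\eps\le\lambda_\ell\le y+5\eps$, so $e^{T(\nu_\ell-\nu_*)}\le n^{4/5}$. By Lemma~\ref{lem:agmon}, an entry of $u_\ell$ of modulus one lies at a point where $f>\lambda_\ell-5\eps$. Hence $\|u_\ell\|_G^2\ge c(1+\theta)$ and $z_\ell\le C|u_\ell(i)u_\ell(j)|$. There are at most $n$ terms, so one of them has $|u_\ell(i)u_\ell(j)|\ge cn^{-19/5}\ge n^{-4}$. Both factors are at most one, so $i,j\in S_\ell$.
\end{proof}

\section{Non-resonance}\label{sec:res}

An eigenvector that is shared by two clusters splits into two approximate null vectors $v,v'$ of the same matrix $H_\lambda$. We will find a point $X_i$ whose motion changes the energy of $v$ and has almost no effect on $v'$. The coincidence of the two levels then forces $X_i$ into a set of tiny volume.

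We write $\nabla_i\ip{v}{H_\lambda v}$ for the gradient on $M$ with respect to $X_i$, with $v$, $\lambda$ and the other points held fixed.

\subsection{Sensitivity to one sample point}

The gradients in all $n$ variables turn out to be values of the gradient of a single function on $M$. If they were all tiny, this function would be nearly constant, because the sample is much finer than the bandwidth. But the function nearly vanishes away from $v$, while its values at the sample points add up to $\lambda$. The function can have poles when $a(\lambda)<1$, and a Wronskian argument takes care of them.

\begin{lemma}[Sensitivity]\label{lem:sens}
There is an absolute constant $p_0$ such that the following holds with $\gamma=n^{-p_0}$. Let the sample be regular, let $\lambda\in\Lambda$, and let $v$ satisfy $\|v\|=1$ and $\|H_\lambda v\|\le\delta$. Assume that $\Sigma=\{X_j:v_j\ne0\}$ lies in $L_{\lambda_0/2}$, and that some point of $M$ is at distance more than $r$ from $\Sigma$. Then there is an index $i$ with
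\[
\rho(X_i,\Sigma)\le2r\qquad\text{and}\qquad\big|\nabla_i\ip{v}{H_\lambda v}\big|\ge\gamma .
\]
\end{lemma}

\begin{proof}
Suppose not. Fix an integer $k\ge2p_0/\eta$. In this proof $O^*(x)$ denotes a quantity bounded by $C_kn^px$, where $p$ is an absolute constant, independent of $p_0$ and $k$.

\emph{Step 1. Three identities.}
Write $a=a(\lambda)$ and define smooth functions on $M$ by
\[
b=\lambda-(1-a)\hat f,\qquad
\psi=\frac an\sum_jK(\cdot,X_j)v_j,\qquad
q=\frac{1-a}{n}\sum_jK(\cdot,X_j)v_j^2 .
\]
We have $H_\lambda=(1-a)D+aW-\lambda I$. For $j\ne i$, the coefficient of $W_{ij}=W_{ji}$ in $\ip{v}{H_\lambda v}$ is $(1-a)(v_i^2+v_j^2)+2av_iv_j$. Also $W_{ii}$ is constant and $\nabla_xK(x,y)=0$ at $x=y$. Therefore
\begin{align}
(H_\lambda v)_i&=\psi(X_i)-b(X_i)v_i,\label{eq:id1}\\
\nabla_i\ip{v}{H_\lambda v}&=\big(2v_i\nabla\psi-v_i^2\nabla b+\nabla q\big)(X_i).\label{eq:id2}
\end{align}
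Both quantities have size at most $\gamma$ when $\rho(X_i,\Sigma)\le2r$. Put $F_i=b(X_i)v_i^2+q(X_i)$. Since $\sum_iq(X_i)=(1-a)\sum_jD_jv_j^2$,
\begin{equation}\label{eq:id3}
\sum_iF_i=\lambda .
\end{equation}

\emph{Step 2. Local polynomials.}
Let $\Gamma=\{x:\rho(x,\Sigma)\le r\}$ and fix $x\in\Gamma$. Identify $B(x,r_1)$ with the unit ball of $\R^d$ by rescaled normal coordinates. In Steps 2 and 3, gradients and the norm $\|\cdot\|_\infty$ refer to this ball. The derivatives of order $j$ of $b,\psi,q$ are at most $C_jn^3(r_1/\sigma)^j=C_jn^{3-j\eta/2}$. So their Taylor polynomials $\tilde b,\tilde\psi,\tilde q$ of degree $k$ have $C^1$ error $O^*(\gamma)$ and $C^1$ norm $O^*(1)$. By \eqref{eq:id1} and \eqref{eq:id2}, at each sample point $X_i$ of the ball,
\begin{equation}\label{eq:poly}
\tilde\psi=v_i\tilde b+O^*(\gamma),\qquad 2v_i\nabla\tilde\psi-v_i^2\nabla\tilde b+\nabla\tilde q=O^*(\gamma).
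\end{equation}

We use three facts about polynomials $P\ne0$ and $R$ of degree at most $3k$.
\begin{enumerate}[label=(P\arabic*), leftmargin=*, align=left]
\item We have $\|\nabla P\|_\infty\le C_k\|P\|_\infty$ and $\|P\|_\infty\le2\max_i|P(X_i)|$, with the maximum over sample points of the ball. The first bound holds because the space has finite dimension. The second follows from it, since by (S3) the sample is $O(r_0/r_1)$-dense in the unit ball. This is the norming set argument of \cite{JSW99}.
\item The volume of $\{|P|\le\zeta\|P\|_\infty\}$ in the ball tends to $0$ with $\zeta$, uniformly in $P$. This follows from compactness of $\{\|P\|_\infty=1\}$, because zero sets have measure zero.
\item We have $\min_{e\in\R}\|R-eP\|_\infty\le C_k\|P\nabla R-R\nabla P\|_\infty/\|P\|_\infty$. Indeed, neither side changes if we rescale $P$ or add a multiple of $P$ to $R$, and both sides are homogeneous in $R$. So it suffices to treat pairs $(P,R)$ that are orthonormal for a fixed inner product. Such pairs form a compact set. On it $P\nabla R-R\nabla P$ is never identically zero, since otherwise $R/P$ would be constant on an open set.
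\end{enumerate}

\emph{Step 3. The values $F_i$ are locally almost constant.}
We claim that there is a number $e_x$ such that
\begin{equation}\label{eq:const}
F_i=e_x+O^*(\gamma^{1/3})
\end{equation}
for all sample points of $B(x,r_1)$, apart from $o(nr_1^d)$ \emph{exceptional} ones, at which $b(X_i)=O^*(\gamma^{1/3})$. These bounds are uniform in $x$ and $v$.

Suppose first that $\|\tilde b\|_\infty\le\gamma^{1/3}$. The first relation in \eqref{eq:poly} and (P1) give $\|\tilde\psi\|_\infty=O^*(\gamma^{1/3})$. So $\nabla\tilde b$ and $\nabla\tilde\psi$ are $O^*(\gamma^{1/3})$. The second relation and (P1) then give $\|\nabla\tilde q\|_\infty=O^*(\gamma^{1/3})$. Hence \eqref{eq:const} holds with $e_x=q(x)$ and with no exceptions.

Suppose now that $\|\tilde b\|_\infty>\gamma^{1/3}$, and put $R=\tilde\psi^2+\tilde q\,\tilde b$. Then
\[
\tilde b\,\nabla R-R\,\nabla\tilde b=2\tilde b\tilde\psi\,\nabla\tilde\psi-\tilde\psi^2\,\nabla\tilde b+\tilde b^2\,\nabla\tilde q .
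\]
At a sample point, the right side is $\tilde b^2$ times the second expression in \eqref{eq:poly}, up to $O^*(\gamma)$. By (P1) it is $O^*(\gamma)$ on the whole ball. By (P3) there is $e_x$ with $R=e_x\tilde b+O^*(\gamma^{2/3})$. On the other hand, \eqref{eq:poly} gives $R(X_i)=\tilde b(X_i)F_i+O^*(\gamma)$. Thus
\[
\tilde b(X_i)\,(F_i-e_x)=O^*(\gamma^{2/3}),
\]
and \eqref{eq:const} holds whenever $|\tilde b(X_i)|\ge\gamma^{1/3}/n$. Call the other sample points exceptional. By (P1), every point of the ball within geodesic distance $r_0$ of an exceptional point satisfies $|\tilde b|\le(n^{-1}+C_kr_0/r_1)\|\tilde b\|_\infty$. By (P2), a maximal $r_0$-separated set of exceptional points has $o((r_1/r_0)^d)$ elements. By (S2), there are $o(nr_1^d)$ exceptional points. This proves the claim.

\emph{Step 4. The constant is almost zero.}
Let $x,x'\in\Gamma$ with $\rho(x,x')\le r_1/2$. By (S3), $B(x,r_1/2)$ contains at least $cnr_1^d$ sample points. One of them is exceptional for neither ball, so $e_x-e_{x'}=O^*(\gamma^{1/3})$. If $\rho(x,\Sigma)=r$, then $v_i=0$ and $q$ is negligible on $B(x,r_1)$, by \eqref{eq:tail}. In that case $e_x=O^*(\gamma^{1/3})$.

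From an arbitrary $x\in\Gamma$, follow a minimizing geodesic toward a point outside $\Gamma$ until the distance to $\Sigma$ first equals $r$. This path stays in $\Gamma$, and it takes at most $1+2\diam(M)/r_1\le Cn$ steps of length at most $r_1/2$. Hence $e_x=O^*(\gamma^{1/3})$ for all $x\in\Gamma$.

\emph{Step 5. Contradiction.}
Let $\mathcal N$ be a maximal $r_1$-separated subset of $\Gamma$. Let $J$ be the set of indices that are exceptional for some ball $B(x,r_1)$ with $x\in\mathcal N$. If $i\notin J$, then $F_i=O^*(\gamma^{1/3})$, by Step 4 when $X_i\in\Gamma$ and by \eqref{eq:tail} otherwise. If $i\in J$, then $F_i\le\sum_jW_{ij}v_j^2+O^*(\gamma^{1/3})$, because $1-a\le1$. Since $r_1\le\sigma$, we have uniformly in $j$
\[
\sum_{i\in J}W_{ij}\le o(1)\sum_{x\in\mathcal N}r_1^d\sup_{B(x,r_1)}K(\cdot,X_j)=o(1).
\]
Now \eqref{eq:id3} gives $\lambda_0/4\le o(1)+C_kn^{p-p_0/3}$ with $p$ absolute. This is false for large $n$ if $p_0>3p$.
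\end{proof}

The lemma concerns approximate null vectors, so it needs no information about the spacing or multiplicity of eigenvalues. It also uses no derivative of $f$. All the smoothness comes from the kernel and the manifold.

\subsection{A Wegner estimate}

Next we turn sensitivity into a bound on volume. Following eigenvalue branches would be awkward, because they can nearly cross. A rank argument avoids this.

\begin{lemma}[Transversal crossings]\label{lem:cross}
Let $Z(t)$, $t\in[0,1]$, be a $C^2$ family of real symmetric $n\times n$ matrices with $\|Z''(t)\|_{\mathrm{op}}\le\Theta$. Let $\delta'>0$ and $0<\gamma'\le\Theta$. Let $\mathcal T$ be the set of $t$ for which some unit vector $v$ satisfies
\[
\|Z(t)v\|\le\delta'\qquad\text{and}\qquad|\ip{v}{Z'(t)v}|\ge\gamma'.
\]
Then $\mathcal T$ has Lebesgue measure at most $144\,n^3\Theta\,\delta'/\gamma'^2$.
\end{lemma}

\begin{proof}
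Divide $[0,1]$ into at most $9n\Theta/\gamma'$ intervals of length at most $\gamma'/(8n\Theta)$. Suppose that one of them contains points $t_0,\dots,t_n\in\mathcal T$ at mutual distance at least $8n\delta'/\gamma'$, with vectors $v_0,\dots,v_n$. For $j\ne l$, symmetry gives $|\ip{v_j}{(Z(t_j)-Z(t_l))v_l}|\le2\delta'$. Both $Z'(t_j)$ and the difference quotient $(Z(t_j)-Z(t_l))/(t_j-t_l)$ are within $\gamma'/(8n)$ of $Z'(t_0)$. Hence
\[
|\ip{v_j}{Z'(t_0)v_l}|\le\frac{3\gamma'}{8n}\quad(j\ne l),\qquad|\ip{v_j}{Z'(t_0)v_j}|\ge\frac{7\gamma'}8 .
\]
The $(n+1)\times(n+1)$ matrix with these entries is strictly diagonally dominant, so it is invertible. But its rank is at most $n$, a contradiction. So the part of $\mathcal T$ in each interval is covered by $n$ intervals of length $16n\delta'/\gamma'$.
\end{proof}

Let $H^{(i)}_\lambda$ and $Q^{(i)}$ be the matrices obtained by deleting row and column $i$ from $W$ and recomputing the degrees. They do not depend on $X_i$.

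\begin{definition}[Resonance]
The sample is \emph{resonant} if there are an index $i$, a level $\lambda\in\Lambda$, and unit vectors $v\in\R^n$ and $v'\in\R^{n-1}$ with
\[
\|H_\lambda v\|\le\delta,\qquad\big|\nabla_i\ip{v}{H_\lambda v}\big|\ge\gamma,\qquad\|H^{(i)}_\lambda v'\|\le\delta .
\]
\end{definition}

\begin{proposition}[Wegner estimate]\label{prop:wegner}
The sample is resonant with probability at most $n^C\delta$.
\end{proposition}

\begin{proof}
Fix $i$ and condition on all the other points. By \eqref{eq:H} and self-adjointness, the third inequality implies that $g(\lambda)$ is within $\delta$ of an eigenvalue of $Q^{(i)}$. Since $g'\ge cn^{-6}$ on $\Lambda$, the level $\lambda$ is within $Cn^6\delta$ of one of at most $n$ numbers $E\in\Lambda$. These numbers are determined by the conditioning.

For every configuration of points, $\Delta$, $H_E$ and their first two derivatives in $X_i$ have norm at most $n^C$. Also $H_\lambda-H_E=(E-\lambda)(I+\kappa\theta\Delta)$. So the first two inequalities imply
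\[
\|H_Ev\|\le n^C\delta,\qquad\big|\nabla_i\ip{v}{H_Ev}\big|\ge\gamma/2 .
\]
Cover $M$ by a fixed finite family of coordinate cubes $[0,1]^d$. In a cube that contains $X_i$, some partial derivative of $\ip{v}{H_Ev}$ has modulus at least $c\gamma$. Apply Lemma~\ref{lem:cross} to $H_E$ along each coordinate line, and use Fubini's theorem. For each $E$, the possible positions of $X_i$ have volume at most $n^C\delta/\gamma^2$. The density of $X_i$ is bounded and $\gamma=n^{-p_0}$, so summing over $E$ and $i$ finishes the proof.
\end{proof}

The resonant event does not mention clusters. We therefore need no union bound over levels or components, and the level sets may be irregular or have infinitely many components.

\section{Finite-sample meeting}\label{sec:meeting}

By Lemma~\ref{lem:regular} and Proposition~\ref{prop:wegner}, the sample is regular and not resonant with probability at least $1-n^{-A}$. Theorems~\ref{thm:one} and~\ref{thm:meeting} both hold on this event.

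\subsection{One eigenvector, one cluster}

\begin{theorem}[Single-cluster localization]\label{thm:one}
Let $f$ be any continuous density on $M$, and assume \eqref{eq:regime}. For $n$ large, the following holds with probability at least $1-n^{-A}$. For every eigenvector $u$ of $Q$ of level $\lambda\ge\lambda_0$, there is one connected component $\mathcal C$ of $\{f\ge\lambda-C\eps_n\}$ such that
\[
|u_j|<e^{-\frac14\log^2n}\,\|u\|_\infty\qquad\text{for all }X_j\notin\mathcal C .
\]
\end{theorem}

\begin{proof}
Scale $u$ so that $\|u\|_\infty=1$. Let $I_0=\{j:f(X_j)<\lambda-5\eps\}$. By Lemma~\ref{lem:agmon}, $|u_j|\le Cne^{-\log^2n}$ on $I_0$. In particular the maximum of $|u|$ is attained outside $I_0$. Let $\mathcal C$ be the component of $L_{\lambda-8\eps}$ that contains one maximizing point. Divide the indices outside $I_0$ into the set $I_1$ of those with $X_j\in\mathcal C$ and the set $I_2$ of the others. Then
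\begin{equation}\label{eq:sep}
\rho_{jl}>3r\qquad\text{for }j\in I_1,\ l\in I_2,
\end{equation}
since otherwise a minimizing geodesic from $X_j$ to $X_l$ would lie in $L_{\lambda-8\eps}$, by \eqref{eq:modulus}.

Write $u=u^0+u^1+u^2$ for the corresponding decomposition. We have
\[
\|H_\lambda u^1+H_\lambda u^2\|=\|H_\lambda u^0\|\le n^Ce^{-\log^2n}.
\]
By \eqref{eq:sep}, each sample point is at distance more than $r$ from one of the two groups. By \eqref{eq:tail}, in each coordinate one of the vectors $H_\lambda u^1$, $H_\lambda u^2$ is at most $n^Ce^{-c\log^4n}$ in modulus. Hence each of the two vectors has norm at most $n^Ce^{-\log^2n}$.

Suppose that the conclusion fails at some $X_j\notin\mathcal C$. Then $j\in I_2$ and $\|u^2\|\ge e^{-\frac14\log^2n}$. The unit vectors $v=u^1/\|u^1\|$ and $v'=u^2/\|u^2\|$ satisfy
\[
\|H_\lambda v\|,\ \|H_\lambda v'\|\le n^Ce^{-\frac34\log^2n}\le\delta/2 .
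\]
Lemma~\ref{lem:sens} applies to $v$, with $X_j$ as the distant point. It gives a point $X_i$ within $2r$ of the first group such that $|\nabla_i\ip{v}{H_\lambda v}|\ge\gamma$. By \eqref{eq:sep}, $X_i$ is at distance more than $r$ from the second group. So $v'_i=0$, and we may regard $v'$ as a unit vector in $\R^{n-1}$. For $l\ne i$,
\[
(H_\lambda v')_l-(H^{(i)}_\lambda v')_l=(1-a(\lambda))\,W_{li}\,v'_l ,
\]
which is at most $n^Ce^{-c\log^4n}$ in modulus. Therefore $\|H^{(i)}_\lambda v'\|\le\delta$, and the sample is resonant. This is a contradiction.
\end{proof}

Each eigenpair thus marks a point of the density cluster tree. The eigenvalue gives the height and the eigenvector selects the branch. In the embedding by all eigenvectors of level at least $\lambda$, distinct components of $L_{\lambda-C\eps_n}$ use disjoint sets of coordinates, up to negligible entries. This holds for all cutoffs $\lambda\ge\lambda_0$ at once, whether or not the spectrum has a gap there.

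\subsection{Meeting theorem}

Localization prevents false merges, and overlap produces the true ones. We write $x\vee y=\max(x,y)$.

\begin{theorem}[Meeting]\label{thm:meeting}
Let $f$ be any continuous density on $M$, and assume \eqref{eq:regime}. For $n$ large, with probability at least $1-n^{-A}$,
\[
d_{\mathrm{MD}}(\hat m\vee\lambda_0,\ m_f\vee\lambda_0)\le C\eps_n .
\]
Consequently $d_{\mathrm{MD}}(\hat m,m_f)\to0$ in probability. If $\lambda_0<\min f$, the bound holds without truncation.
\end{theorem}

\begin{proof}
Suppose that $\lambda=\hat m(i,j)\ge\lambda_0$. Then $i$ and $j$ are joined by a chain of supports $S_\ell$ with $\lambda_\ell\ge\lambda$, in which consecutive supports intersect. Since $n^{-4}>e^{-\frac14\log^2n}$, the proof of Theorem~\ref{thm:one} places each of them in one component of $L_{\lambda_\ell-8\eps}$, and hence in one component of $L_{\lambda-8\eps}$. Intersecting supports lie in the same component. So $m_f(X_i,X_j)\ge\hat m(i,j)-8\eps$.

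Conversely, let $\lambda_0<\lambda<m_f(X_i,X_j)$. A connected subset of $L_\lambda$ contains both points, so it contains a finite chain from $X_i$ to $X_j$ with steps at most $\sigma/2$. By (S3), we can replace each interior point of the chain by a sample point within distance $r_0$. The new chain has steps at most $\sigma$ and lies in $L_{\lambda-\eps}$. Lemma~\ref{lem:overlap} applies to each step and gives $\hat m(i,j)\ge\lambda-(C_2+1)\eps$. Letting $\lambda$ increase to $m_f(X_i,X_j)$ completes the proof of the truncated bound.

Removing the truncation costs at most $\lambda_0$. Since $\lambda_0$ is arbitrary and $\hat m$ does not depend on it, convergence follows. If $\lambda_0<\min f$, then $m_f\ge\min f$ because $M$ is connected, and the second paragraph gives $\hat m>\lambda_0$ for $n$ large.
\end{proof}

Convergence in merge distortion implies consistency in Hartigan's sense \cite{EBW15}. The monotone calibration sought in \cite{Has26} is here the function $g$, which does not depend on $f$.

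\begin{corollary}[Rates]\label{cor:rates}
Suppose that $\omega(r)\le Lr^\alpha$ for all $r$, with $0<\alpha\le1$. The bound of Theorem~\ref{thm:meeting} takes the following forms, where $C$ also depends on $L$ and on the fixed parameters.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item For fixed $\kappa$ and $\theta$, in particular for $W$ and for the regularized walk, it is
\[
C\Big((\sigma\log^2n)^{2\alpha/(2+\alpha)}+\sqrt{\log n/(n\sigma^d)}\Big).
\]
\item For $\sigma=n^{-1/(2\alpha+d)}$ and $Q=D-\sigma^\alpha\Delta$, it is $C\,n^{-\alpha/(2\alpha+d)}\log^2n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In \eqref{eq:epsn}, take $r=(\sigma\log^2n)^{2/(2+\alpha)}$ for (a) and $r=\sigma\log^2n$ for (b).
\end{proof}

\begin{remark}[Minimax rate]
The rate in (b) is optimal up to the logarithm, among all estimators, for $\lambda_0<1/\mu(M)$. Indeed $m_f(x,x)=f(x)$. So an estimate of the merge heights, read at the sample point nearest to a fixed $x_0$ with $f(x_0)>\lambda_0$, estimates $f(x_0)$ with an extra error $O_\Prob(n^{-\alpha/d})$. The classical two-point argument around the uniform density \cite[Chapter 2]{Tsy09} shows that $f(x_0)$ cannot be estimated faster than $n^{-\alpha/(2\alpha+d)}$. In (b) the matrix is close to the diagonal matrix of density estimates, so accurate heights are to be expected. The content of (b) is that the eigenvectors also give the correct connectivity at that accuracy.
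\end{remark}

\subsection{How much regularization is needed}

The ordinary random walk $D^{-1}W$ is the limit of $\theta Q$ as $\theta\to\infty$ with $\kappa=1$. Its top eigenvector is constant, so meeting must fail along the way. The next theorem finds where.

\begin{theorem}[Threshold]\label{thm:threshold}
Let $d\ge2$, and let $f$ be Lipschitz, positive and not constant. Assume that $\sigma\ge n^{-1/d+\eta}$, $\sigma\log^2n\to0$ and $\kappa\ge\sigma$.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item If $\kappa(1+\theta)\sigma^2\log^4n\to0$, then $d_{\mathrm{MD}}(\hat m,m_f)\to0$ in probability.
\item If $\kappa(1+\theta)\sigma^2\to\infty$, then with probability tending to one the support of the top eigenvector contains $n-o(n)$ points, and $d_{\mathrm{MD}}(\hat m,m_f)\ge(\max f-\min f)/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem~\ref{thm:meeting}. In part (b), constants may depend on $f$, and all claims hold with probability tending to one. The proof of (S1) does not involve $\kappa$ or $\theta$, so $c\le D_i\le C$ for all $i$. Let $u$ be the top eigenvector. The Rayleigh quotient of the constant vector is $g(n^{-1}\sum_iD_i)$, so the level $\lambda$ of $u$ is at least $c$. Thus $a(\lambda)\ge c\kappa(1+\theta)$, and $H_\lambda u=0$ gives
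\[
\ip{u}{\Delta u}\le\frac{C\|u\|^2}{\kappa(1+\theta)}=o(\sigma^2)\|u\|^2 .
\]
As a quadratic form, $\Delta$ dominates $c\Delta'$, where $\Delta'$ is the Laplacian with weights $(n\sigma^d)^{-1}\one\{|X_i-X_j|\le\sigma\}$. We use the following consequence of \cite[Theorem 2 and Corollary 1]{GGHS20}. If $d\ge2$, the density is positive and Lipschitz, and $(\log n)^{3/4}n^{-1/d}\ll\sigma\ll1$, then the second smallest eigenvalue of $\sigma^{-2}\Delta'$ converges in probability to a positive constant.

It follows that $\|u-\bar u\one\|^2=o(\|u\|^2)$, where $\bar u$ is the mean of the entries. Hence $|\bar u|=(1-o(1))\|u\|/\sqrt n$, and $\|u\|\ge1$. By Chebyshev's inequality, $|u_i|\ge|\bar u|/2\ge n^{-4}$ for all but $o(n)$ indices. At these indices $\hat m(i,i)=\lambda$. They include points where $f$ is within $(\max f-\min f)/6$ of its maximum, and points where it is that close to its minimum, because both regions have positive probability. The single number $\lambda$ is at distance at least $(\max f-\min f)/3$ from one of these values.
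\end{proof}

For $(D+\tau I)^{-1}W$ the transition is at $\tau=\sigma^2$, up to a factor $\log^4n$. The degrees are of order one in our normalization. So a regularization that is a vanishing fraction of a typical degree already makes the eigenvectors follow the density level sets.

\section{Discussion}\label{sec:discussion}

Spectral and density hierarchies agree for every continuous density, provided that the eigenvalue is used as the height and the degrees are not normalized away completely. The agreement holds eigenvector by eigenvector, and in that form it is a property of the sample that the population operator can lack.

Several questions remain. Lemma~\ref{lem:sens} uses the smoothness of the kernel, so we do not treat $k$-NN graphs or graphs with a hard distance cutoff. It also uses $n\sigma^d\ge n^{d\eta}$, and we do not know whether $n\sigma^d\gg\log n$ is enough. We have not determined the exact rate for $W$ itself, and the support threshold $n^{-4}$ is not optimized. Finally, the hierarchy uses all eigenvectors above the lowest level of interest, computed to inverse polynomial accuracy. It would be useful to obtain it from a few spectral filters.

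\end{document}
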